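# A short proof of the optimality conditions for sparse control of a quasilinear elliptic PDE in measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Hoppe's results on the control of $-\nabla\cdot\xi(y)\rho\nabla y=u$ by measures. Existence and first-order conditions are proved in dimension $d\le3$, for $\xi$ continuous and bounded between positive constants, under his assumptions on the domain and on elliptic regularity. Second-order necessary and sufficient conditions are proved for $d\le 2$ and $\xi\in C^1$ with derivative of at most linear growth. For $\xi\in C^1$ and bounded state and target, a sufficient condition for optimality among uniformly close states is proved for $d\le3$. All the optimality conditions follow from one identity for the increment of the cost.

## 1. Introduction

We consider the problem

$$\min_{u\in\mathcal M_D(\overline\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\gamma\|u\|_{\mathcal M_D(\overline\Omega)},\tag{P}$$

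where the state $y$ solves

$$-\nabla\cdot\xi(y)\rho\nabla y=u\ \text{ in }\Omega\cup\Gamma_N,\qquad y=0\ \text{ on }\Gamma_D.\tag{Eq}$$

Hoppe [10] established existence of solutions and first- and second-order optimality conditions for (P). Since he does not single out one of these as the main theorem, we prove them all. Assumptions 1.1 and 1.2 below are his and are used throughout.

| Result | Further hypotheses | In [10] | Here |
|---|---|---|---|
| Existence | none | Prop. 2.5 | Prop. 2.3 |
| First-order conditions | none (but see Remark 3.3) | Thm. 3.2 | Thm. 3.2 |
| Second-order necessary condition | $d\le2$, Assumption 4.1 | Thm. 4.3 | Thm. 4.4 |
| Growth in a $W^{-1,q}$-neighborhood | $d\le2$, Assumption 4.1, coercivity near $\bar u$ | Thm. 4.4 | Thm. 4.6 |
| Growth among uniformly close states | $\xi\in C^1$, $\bar y,y_d\in L^\infty$, coercivity at $\bar u$ | Thms. 4.5, 4.8 | Thm. 4.7 |
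| First-order conditions for controls with bounded states | none | Thm. 4.7 | Cor. 4.8 |

Control by measures was studied for linear elliptic equations in [3] and for semilinear ones by Casas and Kunisch [4]. For quasilinear equations with function-valued controls we refer to [6, 7]. More recent second-order theory treats finite sums of Dirac measures under smooth observation kernels [15], and an exponential nonlinearity with discrete controls [13]. These works concern different settings, and we know of no proof of the results above other than that in [10]. That proof uses interpolation of Sobolev spaces with mixed boundary conditions and Fréchet differentiability of the control-to-state map between different Lebesgue spaces. It imports the analysis of the total variation norm and the argument for the second-order necessary condition from [4]. Its sufficient conditions are obtained by two contradiction arguments, each with its own estimates of the Hessian.

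Like [7, 10], we use the Kirchhoff transform. However, we do not differentiate the control-to-state map between function spaces. We expand the cost in the transformed state and obtain, at a stationary control $\bar u$,

$$\hat J(\bar u+v)-\hat J(\bar u)=D(\bar u+v)+R(Gv).$$

Here $\hat J$ is the reduced cost, $G$ is a linear solution operator, $D\ge0$ is sublinear, and $R(h)=o(\|h\|_{L^2})$. This shortens the proof in three places.

- The first-order conditions just say that $D\geq0$ and $D(\bar u)=0$. No formula for the subdifferential is needed.
- In a critical direction, deleting the mass of the wrong sign makes $D$ vanish. This gives the second-order necessary condition without a Lebesgue decomposition or a formula for the directional derivative of the norm.
- Outside the extended critical cone, $D$ dominates $R$ at *first* order. One short lemma, which needs no derivative of $\xi$, replaces the Hessian estimates used in [10] to locate directions in that cone.

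As a by-product, Theorem 4.6 holds for $y_d\in L^2$, whereas [10, Theorem 4.4] requires $y_d\in L^s$ with some $s\ge6$. The restriction $q\ge3/2$ made there also disappears.

Several ideas in the argument are classical. The linear estimate uses duality [14] and truncation [1]. The functional $D$ is a Bregman distance, cf. [2]. Approximating critical directions by directions along which the nonsmooth term is affine is the idea of polyhedricity [9, 12], and is also the strategy of [4]. Treating directions inside and outside an enlarged cone separately goes back to [11]; see [5] for PDE control. Our contribution is the shorter argument built from these ideas. No result of [4] or [10] is used in it.

Section 2 treats the state equation and existence, Section 3 the first-order conditions, and Section 4 the second-order conditions.

### 1.1. Notation and assumptions

**Assumption 1.1.** The set $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded domain. The set $\Gamma_N\subset\partial\Omega$ is relatively open, $\Omega\cup\Gamma_N$ is Gröger regular [8], and $\Gamma_D=\partial\Omega\setminus\Gamma_N$ has positive surface measure.

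Let $C_D^\infty$ consist of the restrictions to $\Omega$ of test functions on $\mathbb R^d$ whose support misses $\Gamma_D$. Its closure in $W^{1,q}(\Omega)$ is $W^{1,q}_D$. We put $H^1_D=W^{1,2}_D$ and $W_D^{-1,q}=(W_D^{1,q'})^*$. Assumption 1.1 serves only to provide the Sobolev, Rellich and Poincaré theorems and the chain rule in these spaces.

Let $C_D$ be the space of continuous functions on $\overline\Omega$ vanishing on $\Gamma_D$. Its dual $\mathcal M=\mathcal M_D(\overline\Omega)$ consists of the finite signed Borel measures on $\Omega\cup\Gamma_N$, and we write $\langle\varphi,u\rangle=\int\varphi\,du$. For $1<q<d/(d-1)$, the space $W^{1,q'}_D$ embeds densely in $C_D$, so $\mathcal M$ embeds injectively in $W_D^{-1,q}$. A function $\mu$ is identified with the measure $\mu\,dx$. The norm of $L^r=L^r(\Omega)$ is $\|\cdot\|_r$, and $\lesssim$ means inequality up to a constant depending only on the data.

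**Assumption 1.2.** We have $\gamma>0$ and $y_d\in L^2$. The function $\xi:\mathbb R\to\mathbb R$ is continuous, with $0<\xi_\bullet\le\xi\le\xi^\bullet<\infty$. The matrix field $\rho$ is bounded, measurable and elliptic with constant $\rho_\bullet>0$. For some $\bar q>d$, the operator

$$-\nabla\cdot\rho^T\nabla:\ W_D^{1,\bar q}\to W_D^{-1,\bar q}\tag{1.1}$$

is an isomorphism.

We may suppose $\bar q\ge2$. This is automatic unless $d=1$. In that case direct integration shows that (1.1) is an isomorphism for every exponent in $(1,\infty)$, with consistent inverses.

## 2. The state equation and existence of optimal controls

As in [10], a solution of (Eq) is a function $y\in W_D^{1,\bar q'}$ such that

$$\int_\Omega\xi(y)\rho\nabla y\cdot\nabla\varphi\,dx=\langle\varphi,u\rangle\qquad\forall\varphi\in C_D^\infty .$$

### 2.1. The linear equation

The adjoint of (1.1) is the isomorphism $-\nabla\cdot\rho\nabla:W_D^{1,\bar q'}\to W_D^{-1,\bar q'}$. Denote its inverse by $G$. If $u_n\to u$ weak-$\star$ in $\mathcal M$, then $Gu_n\to Gu$ weakly in $W_D^{1,\bar q'}$. By Rellich's theorem, a subsequence of $(Gu_n)$ then converges to $Gu$ almost everywhere.

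For $g\in L^2$, let $Pg\in H_D^1$ be the Lax–Milgram solution of $-\nabla\cdot\rho^T\nabla Pg=g$.

**Lemma 2.1.** *The operator $G$ is bounded from $\mathcal M$ to $L^2$, and to $L^6$ if $d\le2$. For $g\in L^2$ we have $Pg\in C_D$ and*

$$\int_\Omega g\,Gu\,dx=\langle Pg,u\rangle\qquad\forall u\in\mathcal M.\tag{2.1}$$

*Proof.* Let $r=2$, or $r=6$ and $d\le 2$. With $m=r+1$ we have $H_D^1\hookrightarrow L^{2m}$.

For $\mu\in L^\infty$, the Lax–Milgram solution of $-\nabla\cdot\rho\nabla w=\mu$ lies in $H^1_D\subset W_D^{1,\bar q'}$, and so equals $G\mu$. Testing with $T_kw=\max(-k,\min(w,k))$ gives

$$\rho_\bullet\|\nabla T_kw\|_2^2\le k\|\mu\|_1 .\tag{2.2}$$

If $\|\mu\|_1=1$, it follows that $k^{2m}|\{|w|>k\}|\le\|T_kw\|_{2m}^{2m}\lesssim k^m$. Since $m>r$, integration of the distribution function yields $\|w\|_r\lesssim1$. By homogeneity,

$$\|G\mu\|_r\lesssim\|\mu\|_1\qquad\forall\mu\in L^\infty.\tag{2.3}$$

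For $g\in L^\infty$, the isomorphism (1.1) gives $Pg\in W_D^{1,\bar q}\subset C_D$. Then (2.1) holds, because both sides equal $\int\rho\nabla Gu\cdot\nabla Pg\,dx$. Taking $u=\mu\in L^\infty$ in (2.1) and using (2.3), we get $\|Pg\|_\infty\lesssim\|g\|_{r'}$. Inserting this back into (2.1) gives $\|Gu\|_r\lesssim\|u\|_{\mathcal M}$ for all $u\in\mathcal M$. Finally, the two bounds with $r=2$ extend $Pg\in C_D$ and (2.1) to all $g\in L^2$ by density. ∎

### 2.2. The state equation

Put $\Xi(s)=\int_0^s\xi(t)\,dt$. This is a $C^1$-diffeomorphism of $\mathbb R$ that fixes $0$, and

$$\xi_\bullet|s-t|\le|\Xi(s)-\Xi(t)|\le\xi^\bullet|s-t|.\tag{2.4}$$

**Proposition 2.2.** *For each $u\in\mathcal M$, the unique solution of* (Eq) *is $S(u)=\Xi^{-1}(Gu)$.*

*Proof.* By the chain rule, $y\mapsto\Xi(y)$ is a bijection of $W_D^{1,\bar q'}$ with $\nabla\Xi(y)=\xi(y)\nabla y$. Thus (Eq) says exactly that $\Xi(y)=Gu$. ∎

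### 2.3. Existence of solutions

Problem (P) is the minimization of $\hat J(u)=F(u)+\gamma\|u\|_{\mathcal M}$, where

$$F(u)=\int_\Omega f(Gu)\,dx,\qquad f(s)=\tfrac12\big(\Xi^{-1}(s)-y_d\big)^2 .$$

We suppress the dependence of $f$ on $x$, and primes on $f$ denote derivatives in $s$.

**Proposition 2.3.** *Under Assumptions 1.1 and 1.2, problem* (P) *has a solution.*

*Proof.* A minimizing sequence is bounded because $\gamma>0$. Along a subsequence, $u_n\to\bar u$ weak-$\star$ and $Gu_n\to G\bar u$ almost everywhere. Fatou's lemma and lower semicontinuity of the norm give $\hat J(\bar u)\le\liminf\hat J(u_n)$. ∎

## 3. First-order optimality conditions

### 3.1. The increment of the cost

Fix $\bar u\in\mathcal M$, and put $\bar w=G\bar u$ and $\bar y=S(\bar u)$. Since $f'(\bar w)=(\bar y-y_d)/\xi(\bar y)\in L^2$, we can define the adjoint state $\bar p=Pf'(\bar w)\in H^1_D\cap C_D$. It is the unique solution in $H^1_D$ of

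$$-\nabla\cdot\rho^T\nabla\bar p=\xi(\bar y)^{-1}(\bar y-y_d).\tag{3.1}$$

For $u\in\mathcal M$ and $h\in L^2$, set

$$D(u)=\gamma\|u\|_{\mathcal M}+\langle\bar p,u\rangle=\int(\gamma+\bar p)\,du^++\int(\gamma-\bar p)\,du^-,\tag{3.2}$$

$$R(h)=\int_\Omega\big[f(\bar w+h)-f(\bar w)-f'(\bar w)h\big]\,dx .$$

The functional $D$ is convex and positively homogeneous.

**Lemma 3.1.** *We have $R(h)=o(\|h\|_2)$ as $\|h\|_2\to0$, and for all $v\in\mathcal M$,*

$$\hat J(\bar u+v)-\hat J(\bar u)=D(\bar u+v)-D(\bar u)+R(Gv).\tag{3.3}$$

*Proof.* The identity follows from $\int f'(\bar w)Gv\,dx=\langle\bar p,v\rangle$, which is (2.1). With $y=\Xi^{-1}(\bar w+h)$ we have

$$f'(\bar w+h)-f'(\bar w)=\frac{y-\bar y}{\xi(y)}+(\bar y-y_d)\Big(\frac1{\xi(y)}-\frac1{\xi(\bar y)}\Big).$$

The first term is at most $\xi_\bullet^{-2}|h|$ in modulus. The second is dominated by $\xi_\bullet^{-1}|\bar y-y_d|$ and tends to zero in measure as $\|h\|_2\to0$. So both tend to zero in $L^2$. Now use

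$$|R(h)|\le\|h\|_2\sup_{0\le t\le1}\|f'(\bar w+th)-f'(\bar w)\|_2.\qquad∎$$

### 3.2. First-order necessary conditions

Call $\bar u$ *radially optimal* if, for each $v\in\mathcal M$, we have $\hat J(\bar u+tv)\ge\hat J(\bar u)$ for all small $t>0$. A local solution with respect to any norm on $\mathcal M$ is radially optimal. This includes the $W_D^{-1,q}$-norms, $1<q<d/(d-1)$, used in [10]. We write $\Omega_{\pm\gamma}=\{x\in\overline\Omega:\bar p(x)=\pm\gamma\}$.

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, and let $\bar u$ be radially optimal. Then the solution $\bar p\in H_D^1\cap C_D$ of* (3.1) *satisfies*

$$\|\bar p\|_\infty\le\gamma,\qquad\gamma\|\bar u\|_{\mathcal M}+\langle\bar p,\bar u\rangle=0.\tag{3.4}$$

*Consequently,*

$$\operatorname{supp}\bar u^+\subset\Omega_{-\gamma},\qquad\operatorname{supp}\bar u^-\subset\Omega_{+\gamma},\tag{3.5}$$

*and $\|\bar p\|_\infty=\gamma$ if $\bar u\ne0$. If $d\le2$ or $\bar q\le6$, then $\bar p\in W_D^{1,\bar q}$.*

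*Proof.* For $\mu\in L^\infty$ and small $t>0$, Lemma 3.1 and convexity of $D$ give

$$0\le\hat J(\bar u+t(\mu-\bar u))-\hat J(\bar u)\le t\big(D(\mu)-D(\bar u)\big)+o(t).$$

Hence $D(\bar u)\le D(\mu)$. Replacing $\mu$ by $s\mu$ and letting $s\to\infty$ shows $D(\mu)\ge0$ for all $\mu\in L^\infty$, that is, $\|\bar p\|_\infty\le\gamma$. Both integrands in (3.2) are therefore nonnegative. The choice $\mu=0$ gives $D(\bar u)\le0$, so both integrals vanish for $u=\bar u$. This proves (3.4) and (3.5). If $\bar u\ne0$, one of the sets $\Omega_{\pm\gamma}$ is nonempty, so $\|\bar p\|_\infty=\gamma$.

If $d\le2$ or $\bar q\le6$, then $L^2\subset W_D^{-1,\bar q}$, and the last assertion follows from (1.1). ∎

**Remark 3.3.** The bound $\bar q\le6$ is also used in [10, Section 3.2], although it is not repeated in the theorem there. It concerns only the $W^{1,\bar q}$-regularity of $\bar p$, for which it is necessary when $d=3$. Indeed, let $\bar q>6$, and take a ball with $\Gamma_D=\partial\Omega$, $\xi=1$ and $\rho=I$. Choose $\varphi\in(H^2\cap H^1_0)\setminus W^{1,\bar q}$, $y_d=\Delta\varphi$ and $\gamma\ge\|\varphi\|_\infty$. Then $\bar u=0$ has adjoint state $\varphi$, and it is optimal by (3.3), since $D\ge0$ and $R\ge0$.

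## 4. Second-order optimality conditions

We call $\bar u$ *stationary* if (3.4) holds. In that case $D\ge0$, $D(\bar u)=0$, and (3.5) holds.

### 4.1. The second derivative and the critical cones

If $\xi\in C^1$, we define

$$F''(u)v^2=\int_\Omega f''(Gu)(Gv)^2\,dx,\qquad f''(\Xi(y))=\frac1{\xi(y)^2}\Big(1-\frac{\xi'(y)}{\xi(y)}(y-y_d)\Big),$$

whenever the integral exists. This agrees with [10, (4.1)]. The linearized state at $\bar u$ is $z_v=Gv/\xi(\bar y)$, so that

$$\xi_\bullet|z_v|\le|Gv|\le\xi^\bullet|z_v|.\tag{4.1}$$

In particular, $z_v\ne0$ for $v\ne0$.

**Assumption 4.1.** We have $\xi\in C^1(\mathbb R)$ and $|\xi'(s)|\le a+b|s|$ for some constants $a,b$.

**Lemma 4.2.** *Let $v\in\mathcal M$, and suppose that either*

1. *$d\le2$ and Assumption 4.1 holds, or*
2. *$\xi\in C^1$ and $y_d,\bar w,Gv\in L^\infty$.*

*Then $t\mapsto F(\bar u+tv)$ is $C^2$ with second derivative $F''(\bar u+tv)v^2$. Hence*

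$$R(Gv)=\int_0^1(1-t)\,F''(\bar u+tv)v^2\,dt.\tag{4.2}$$

*In the first case, $v\mapsto F''(\bar u)v^2$ is continuous on $\mathcal M$.*

*Proof.* In the first case $|f''(s)|\lesssim(1+|s|)(1+|s|+|y_d|)$, and $G:\mathcal M\to L^6$ is bounded. For bounded $t$, the functions $f''(\bar w+tGv)$ thus have a common majorant in $L^{3/2}$, while $(Gv)^2\in L^3$. In the second case all these functions are uniformly bounded. In both cases we may differentiate twice under the integral, and the result is continuous in $t$ by dominated convergence. The last assertion follows from Hölder's inequality. ∎

Let $\bar u$ be stationary. By Lemma 3.1 and convexity of $D$, the directional derivative of $\hat J$ exists and satisfies

$$\hat J'(\bar u;v)=\lim_{t\downarrow0}\frac{D(\bar u+tv)}t=\lim_{s\to\infty}D(v+s\bar u)\le D(\bar u+v).\tag{4.3}$$

The critical cone and, for $\tau>0$, the extended critical cone are

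$$C_{\bar u}=\{v\in\mathcal M:\hat J'(\bar u;v)=0\},\qquad C_{\bar u}^\tau=\{v\in\mathcal M:\hat J'(\bar u;v)\le\tau\|z_v\|_2\}.$$

**Remark 4.3.** In [10], $\hat J'(\bar u;v)$ is written $F'(\bar u)v+\gamma j'(\bar u,v)$, where $j$ has to be read as the unweighted norm. Also, $C^\tau_{\bar u}$ is printed there with $\|z_v\|_2^2$, although the proofs verify membership with the first power. Every direction has a positive multiple in the set defined with the square. Coercivity on that set is therefore coercivity in all directions, which is a stronger hypothesis than ours. Our theorems cover both readings.

### 4.2. Second-order necessary conditions

**Theorem 4.4.** *Let $d\le2$, and let Assumptions 1.1, 1.2 and 4.1 hold. If $\bar u$ is radially optimal, then $F''(\bar u)v^2\ge0$ for all $v\in C_{\bar u}$.*

*Proof.* Put $\mu_s=v+s\bar u$ for $s>0$. By (4.3), $D(\mu_s)\to0$ as $s\to\infty$. On $N=\{|\bar p|<\gamma\}$ we have $\mu_s=v$ by (3.5), so (3.2) gives

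$$\int_N(\gamma-|\bar p|)\,d|v|\le D(\mu_s)\to0.$$

Thus $|v|(N)=0$, and $\mu_s$ is concentrated on $\Omega_{-\gamma}\cup\Omega_{+\gamma}$. Delete its mass of the wrong sign by setting

$$\nu_s=\mu_s^+|_{\Omega_{-\gamma}}-\mu_s^-|_{\Omega_{+\gamma}}.$$

By (3.2), $D(\nu_s)=0$ and $2\gamma\|\mu_s-\nu_s\|_{\mathcal M}=D(\mu_s)$. Hence $v_s:=\nu_s-s\bar u\to v$ in $\mathcal M$.

For $0<t\le1/s$, the measure $\bar u+tv_s=(1-ts)\bar u+t\nu_s$ is a nonnegative combination of two zeros of $D$, and so is itself a zero of $D$. For fixed $s$ and small $t>0$, (3.3) and Lemma 4.2 now give

$$0\le\hat J(\bar u+tv_s)-\hat J(\bar u)=R(tGv_s)=\tfrac12t^2F''(\bar u)v_s^2+o(t^2).$$

Therefore $F''(\bar u)v_s^2\ge0$. Let $s\to\infty$. ∎

### 4.3. Second-order sufficient conditions

Outside the extended cone, growth requires no second-order information.

**Lemma 4.5.** *Let $\bar u$ be stationary and $\tau,\kappa>0$. There is $\eta>0$ such that*

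$$\hat J(\bar u+v)\ge\hat J(\bar u)+\tfrac\kappa2\|z_v\|_2^2\qquad\text{if }v\in\mathcal M\setminus C_{\bar u}^\tau\text{ and }\|Gv\|_2<\eta.$$

*Proof.* By Lemma 3.1 and (4.1), we can choose $\eta$ so that $\|Gv\|_2<\eta$ implies both $|R(Gv)|\le\frac\tau2\|z_v\|_2$ and $\|z_v\|_2\le\tau/\kappa$. For $v\notin C^\tau_{\bar u}$, (4.3) gives $D(\bar u+v)>\tau\|z_v\|_2$. By (3.3), the increment of $\hat J$ is then at least $\frac\tau2\|z_v\|_2\ge\frac\kappa2\|z_v\|_2^2$. ∎

Inside the cone we simply discard $D\ge0$. In either case of Lemma 4.2, (3.3) and (4.2) give

$$\hat J(\bar u+v)-\hat J(\bar u)\ge\int_0^1(1-t)\,F''(\bar u+tv)v^2\,dt.\tag{4.4}$$

**Theorem 4.6.** *Let $d\le2$, let Assumptions 1.1, 1.2 and 4.1 hold, and let $\bar q'\le q<d/(d-1)$. Suppose that $\bar u$ is stationary and that, for some $\tau,\kappa,\varepsilon_0>0$,*

$$F''(u)v^2\ge\kappa\|z_v\|_2^2\qquad\text{for all }v\in C_{\bar u}^\tau\text{ and }u\in\mathcal M\text{ with }\|u-\bar u\|_{W_D^{-1,q}}<\varepsilon_0 .$$

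*Then there is $\varepsilon>0$ such that*

$$\hat J(u)\ge\hat J(\bar u)+\tfrac\kappa2\|z_{u-\bar u}\|_2^2\qquad\text{for all }u\in\mathcal M\text{ with }\|u-\bar u\|_{W_D^{-1,q}}<\varepsilon .$$

*In particular, $\bar u$ is a strict local solution in the $W_D^{-1,q}$-topology.*

*Proof.* Put $v=u-\bar u$. Since $W^{-1,q}_D\hookrightarrow W_D^{-1,\bar q'}$, and $W_D^{1,\bar q'}\hookrightarrow L^2$ for $d\le2$, we can choose $\varepsilon\le\varepsilon_0$ so that $\|v\|_{W_D^{-1,q}}<\varepsilon$ implies $\|Gv\|_2<\eta$. If $v\notin C_{\bar u}^\tau$, apply Lemma 4.5. If $v\in C_{\bar u}^\tau$, apply (4.4) and the hypothesis. ∎

**Theorem 4.7.** *Let Assumptions 1.1 and 1.2 hold, with $\xi\in C^1$ and $y_d\in L^\infty$. Suppose that $\bar u$ is stationary, that $\bar y\in L^\infty$, and that, for some $\tau,\kappa>0$,*

$$F''(\bar u)v^2\ge\kappa\|z_v\|_2^2\qquad\text{for all }v\in C_{\bar u}^\tau\text{ with }Gv\in L^\infty .$$

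*Then for each $\delta\in(0,\kappa)$ there is $\varepsilon>0$ such that*

$$\hat J(u)\ge\hat J(\bar u)+\tfrac\delta2\|z_{u-\bar u}\|_2^2\qquad\text{for all }u\in\mathcal M\text{ with }\|S(u)-\bar y\|_\infty<\varepsilon .$$

*Proof.* For $v=u-\bar u$, (2.4) gives $\|Gv\|_\infty<\xi^\bullet\varepsilon$. If $v\notin C^\tau_{\bar u}$, Lemma 4.5 therefore applies once $\varepsilon$ is small.

The quantity $f''(s)$ is a continuous function of the pair $(s,y_d)$, and so is uniformly continuous on bounded sets. For small $\varepsilon$ we thus have

$$|f''(\bar w+tGv)-f''(\bar w)|\le(\kappa-\delta)/(\xi^\bullet)^2\qquad\text{a.e. in }\Omega,\quad0\le t\le1.$$

If $v\in C_{\bar u}^\tau$, this bound, (4.1) and the hypothesis give $F''(\bar u+tv)v^2\ge\delta\|z_v\|_2^2$. Apply (4.4). ∎

### 4.4. Controls with bounded states

To treat $d=3$, Hoppe restricts (P) to the space $\mathcal M^\infty=\{u\in\mathcal M:Gu\in L^\infty\}$, with norm $\|u\|_{\mathcal M}+\|Gu\|_\infty$. Call this problem $(\mathrm P^\infty)$. His two theorems about it follow from the same proofs.

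**Corollary 4.8.** *Let Assumptions 1.1 and 1.2 hold, and let $\bar u\in\mathcal M^\infty$.*

1. *If $\bar u$ is a local solution of $(\mathrm P^\infty)$ with respect to any norm on $\mathcal M^\infty$, then the conclusions of Theorem 3.2 hold, and $\bar y\in H_D^1\cap L^\infty$.*
2. *Under the hypotheses of Theorem 4.7, $\bar u$ is a strict local solution of $(\mathrm P^\infty)$ in the norm of $\mathcal M^\infty$, with the quadratic growth stated there.*

*Proof.* 1. The proof of (2.3) applies equally to $\rho^T$, and gives $\|Pg\|_2\lesssim\|g\|_1$ for bounded $g$. By (2.1), $\|G\mu\|_\infty\lesssim\|\mu\|_2$ for bounded $\mu$, so $L^\infty\subset\mathcal M^\infty$. The proof of Theorem 3.2 uses only the directions $\mu-\bar u$ with $\mu\in L^\infty$, and therefore applies unchanged.

For the regularity of $\bar y$, let $B_n(x)=\{x'\in\Omega:|x'-x|<1/n\}$ and

$$\mu_n=\int|B_n(x)|^{-1}\mathbf 1_{B_n(x)}\,d\bar u(x).$$

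Each $\mu_n$ is bounded, $\|\mu_n\|_1\le\|\bar u\|_{\mathcal M}$, and $\mu_n\to\bar u$ weak-$\star$. Fix $k>\|\bar w\|_\infty$. By (2.2), the functions $T_kG\mu_n$ are bounded in $H_D^1$. A subsequence converges almost everywhere to $T_k\bar w=\bar w$. Hence $\bar w$, and with it $\bar y=\Xi^{-1}(\bar w)$, lies in $H_D^1\cap L^\infty$.

2. By (2.4), $\|S(u)-\bar y\|_\infty\le\xi_\bullet^{-1}\|G(u-\bar u)\|_\infty$. Apply Theorem 4.7. ∎
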